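# Write, Shrink or Grow: The Update Cost of Time Adaptive Linear Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time adaptive sketch estimates recent counts more accurately than old ones. Hokusai does this by repeatedly shrinking old sketches. The Ada-Sketches of Shrivastava, König and Bilenko avoid shrinking: they weight each update by a function of its timestamp, and write no more counters than a Count-Min sketch. We ask whether this saving survives when the weight in the error guarantee is a fixed negative power of *age*, so that the same error profile holds whenever the sketch is queried.

For linear sketches of real-valued counts with data-independent operations, it does not. Consider $T$ time steps, accuracy $\epsilon\le 1/20$ and at least $1/\epsilon$ items. Allow $m$ counters, with $m$ at least a sufficiently large multiple of $\epsilon^{-1}\log^2T$, and $\mu$ counter-to-counter additions per step. We prove that the optimal number of counters written per update is

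$$\Theta\left(1+\frac{\log\min\{T,\lceil 1/(\epsilon\mu)\rceil\}}{\log(\epsilon m)}\right),$$

with constants depending only on the exponent of the power law. The upper bound is a bank of exponential Ada-Sketches. The lower bound allows arbitrary coefficients and arbitrary query procedures. It needs no deletions and holds at failure probability $1/3$ per query.

## 1. INTRODUCTION AND MOTIVATION

Applications such as click prediction ask how often an item occurred at a given time. Memory is limited, and errors about the last hour matter more than errors about last month. These systems are queried continuously, so the data that deserves the most accuracy keeps changing.

Hokusai [14] follows this change by reorganizing its memory. Whenever the age of a sketch doubles, one half of its counters is added to the other half. Ada-Sketches [19] instead multiply each update by an increasing function $f(t)$ and divide by $f(t)$ at query time. No counter is ever added to another, and one write per update suffices for constant failure probability.

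However, $f$ depends on the timestamp and not on the age. With $f(t)=t$, the error bounds for the newer half of the history all agree within a factor of two. With an exponential $f$, the bound grows exponentially with age. Polynomial growth with age, as in Hokusai, can be arranged for one query time that is known in advance. It is natural to hope that better coefficients, or a better estimator, would give it at all times.

This hope is not easy to dismiss. Suppose that a new update is written to two counters with huge coefficients $+F$ and $-F$. The new count can be read from either counter, while the old contents survive in their sum. Two writes have imitated a shrinking step. A lower bound has to cover every such use of cancellation.

**Our Contributions:** We determine the number of writes that a linear sketch needs for power-law time adaptivity at all times. The answer is tight up to a constant factor once the space is a sufficiently large multiple of $\epsilon^{-1}\log^2T$ (Theorem 1). In the model of Section 3, and for large $T$, one of three prices must be paid.

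1. **Grow.** With constantly many writes and no shrinking, the sketch needs $T^{\Omega(1)}/\epsilon$ counters.
2. **Write.** With $\epsilon^{-1}\operatorname{polylog}T$ counters and no shrinking, it needs $\Omega(\log T/\log\log T)$ writes per update. That many suffice.
3. **Shrink.** With $\epsilon^{-1}\operatorname{polylog}T$ counters and constantly many writes, it needs $1/(\epsilon\operatorname{polylog}T)$ counter-to-counter additions per time step on average.

The lower bound depends on the space only through the overhead $\epsilon m$. It therefore remains meaningful when there are far more counters than time steps, as in the larger experiments of [19].

## 2. REVIEW

### 2.1 Notation

A *key* is a pair $z=(i,t)$ of an item $i\in[N]$ and a time $t\in[T]$, where $T\ge2$. Its updates arrive during step $t$ and add up to a real count $c_z=c_i^t\ge0$. Let $C^t=\sum_i c_i^t$. At the current time $\tau$, step $t$ and its keys have $\operatorname{age}(t)=\tau-t+1$. For a set $U$ of coordinates, $\mathbb R^U$ is the space of vectors supported on $U$. Logarithms are to base two unless indicated.

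### 2.2 Adaptive Count-Min Sketch (Ada-CMS)

A row of a Count-Min sketch [9] hashes keys into $w$ counters. Ada-CMS adds $f(t)c_i^t$ to the counter of $(i,t)$, and estimates $c_i^t$ by dividing this counter by $f(t)$. By inequality (6) of [19], the expected overestimate is at most

$$\frac1w\sum_{s\le\tau}\frac{f(s)}{f(t)}\,C^s. \tag{1}$$

Weighting by timestamp is also the idea of forward decay [10], which agrees with weighting by age for exponential weights.

### 2.3 Existing Methods for Weighting by Age

Polynomially decayed aggregates can be maintained in small space by merging or pruning summaries as they age [5, 8]. A recent framework of this kind for moment estimation is given in [16]. Approximating a power law by exponentials with geometrically spaced rates is also well known [2], and our upper bound borrows this idea.

### 2.4 Shortcomings of Known Lower Bounds

The closest lower bounds we know are those of Larsen, Nelson and Nguyen [13] for non-adaptive turnstile algorithms. For point queries over $n$ coordinates, with $S$ words and failure probability $\delta$, they prove update time $t_u=\Omega\big(\log(1/\delta)/\sqrt{\log n\,\log(eS/t_u)}\big)$. They also prove a logarithmic trade-off for deterministic algorithms. Neither gives anything at constant $\delta$. This is unavoidable for ordinary point queries, where one Count-Min row suffices.

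Work on linear recurrences bounds the number of modes needed to approximate a power-law kernel [3, 20]. Those results concern the dimension of a time-invariant system. Our sketches may vary with time, need not approximate any kernel, and are charged for the sparsity of their updates.

## 3. LINEAR SKETCHES FOR TEMPORAL QUERIES

Fix $\alpha>0$. We ask for the bound (1) with $f$ replaced by $\operatorname{age}^{-\alpha}$. A sketch is *$(\epsilon,\alpha)$-adaptive* if, for every fixed stream, every $\tau\le T$ and every key $(i,t)$ with $t\le\tau$, its estimate at the end of step $\tau$ satisfies

$$\big|\widehat{c_i^t}-c_i^t\big|\le\epsilon\sum_{s\le\tau}\left(\frac{\operatorname{age}(t)}{\operatorname{age}(s)}\right)^{\alpha}C^s \tag{2}$$

with probability at least $2/3$. For $\alpha=1$ and a steady stream, the allowed error is proportional to age, which is the profile of Hokusai. For a single known $\tau$, Ada-CMS achieves (2) with $\lceil3/\epsilon\rceil$ counters and one write.

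A *linear sketch* has $m$ real counters $Y_1,\dots,Y_m$, initially zero. Its random coins determine the following operations, independently of the data.

- **Writes.** Each key $z$ has a vector $g_z\in\mathbb R^m$. An increment of $x$ to $z$ adds $xg_z$ to the counters.
- **Maintenance.** Each step ends with a finite list of *scalings* $Y_j\leftarrow\lambda Y_j$ and *transfers* $Y_j\leftarrow Y_j+\lambda Y_{j'}$. The factors $\lambda$ are arbitrary reals, so counters may be reset.

An estimate is any measurable function of the query, the time, the counters and the coins. The sketch makes *$k$ writes* if $\mathbb E|\operatorname{supp}g_z|\le k$ for every $z$. It has *transfer rate $\mu$* if its expected total number of transfers is at most $\mu T$. Scalings are free. Ada-CMS has $\mu=0$, and the shrinking of Hokusai consists of transfers and resets. Define

$$H=\min\{T,\lceil1/(\epsilon\mu)\rceil\},\qquad\text{with }H=T\text{ if }\mu=0.$$

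**THEOREM 1.** *For every $\alpha>0$ there is a constant $K_\alpha$ with the following property. Let $\epsilon\le1/20$, $N\ge1/\epsilon$ and $m\ge K_\alpha\epsilon^{-1}\log^2T$. The optimal number of writes for an $(\epsilon,\alpha)$-adaptive linear sketch with $m$ counters and transfer rate $\mu$ is*

$$\Theta_\alpha\left(1+\frac{\log H}{\log(\epsilon m)}\right).$$

Section 4 proves the upper bound. Section 5 proves the lower bound, in a form that holds for every $m$.

## 4. OUR PROPOSAL: MULTI-BAND ADA-SKETCHES

Choose an integer $r\ge2$, let $J=\lceil\log_rT\rceil$, and choose $p\in\{0,\dots,J\}$. Band $j\in[J]$ is an Ada-CMS row with pre-emphasis $f_j(t)=e^{t/r^j}$. The first $p$ bands are written directly. The others are fed from a common buffer.

**Algorithm 1** *Multi-Band Ada-CMS*

> All bands and the buffer have width $w=\lceil3e^2(\alpha r/e)^\alpha/\epsilon\rceil$. They share one pairwise independent hash function $h$ on keys. If $p=J$, the buffer is omitted.
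>
> **Update $(i,t)$ by $x$.** For each $j\le p$, add $f_j(t)x$ to cell $h(i,t)$ of band $j$. Add $x$ to the same cell of the buffer.
>
> **End of a step $t$ divisible by $r^p$.** For each $j>p$, add $f_j(t)$ times the buffer to band $j$. Then clear the buffer.
>
> **Query $(i,t)$.** Take the least $j\ge1$ with $r^j\ge\operatorname{age}(t)$. Let $\bar t=t$ if $j\le p$, and $\bar t=r^p\lceil t/r^p\rceil$ otherwise. Return cell $h(i,t)$ of band $j$ divided by $f_j(\bar t)$.

### 4.1 Analysis

**THEOREM 2.** *Algorithm 1 is $(\epsilon,\alpha)$-adaptive. It uses at most $(J+1)w$ counters and $\min\{p+1,J\}$ writes. Its transfer rate is at most $Jw/r^p$, and is zero if $p=J$.*

PROOF. The costs are immediate. Put $A=\operatorname{age}(t)$, so that $r^{j-1}\le A\le r^j$. If $j>p$, then $\bar t\le t+r^p-1\le\tau$. Thus the queried key has reached band $j$, and its count is never underestimated.

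A colliding key of time $s$ that has reached the band enters the estimate with coefficient $e^{(\bar s-\bar t)/r^j}$. Since $\bar s-\bar t\le s-t+r^j\le2r^j-\operatorname{age}(s)$, and $e^{-x}\le(\alpha/e)^\alpha x^{-\alpha}$ for $x>0$, this coefficient is at most

$$e^2e^{-\operatorname{age}(s)/r^j}\le e^2\Big(\frac{\alpha r}{e}\Big)^\alpha\Big(\frac{A}{\operatorname{age}(s)}\Big)^\alpha\le\frac{\epsilon w}3\Big(\frac{A}{\operatorname{age}(s)}\Big)^\alpha. \tag{3}$$

Collisions have probability $1/w$, so Markov's inequality gives (2). □

**Design Choices:** For an integer $k\ge1$, taking $r=\lceil T^{1/k}\rceil$ and $p=J$ gives at most $k$ writes, no transfers and $O_\alpha(kT^{\alpha/k}/\epsilon)$ counters.

For Theorem 1, take $r=\lfloor(\epsilon m)^{1/(2\alpha)}\rfloor$. If $K_\alpha$ is large enough, then $r\ge2$ and $(J+1)w=O_\alpha(\sqrt{\epsilon m}\,\log T/\epsilon)$ is at most $m$. Let $p$ be the least integer with $r^p\ge\epsilon mH$, capped at $J$. If $p<J$, then $H\le r^p<T$. Hence $H\ge1/(\epsilon\mu)$, and the transfer rate is at most $m/r^p\le\mu$. In all cases there are at most $p+1=O_\alpha(1+\log H/\log(\epsilon m))$ writes.

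## 5. A MATCHING LOWER BOUND

**THEOREM 3.** *Let $\alpha>0$, $\epsilon\le1/20$ and $N\ge1/\epsilon$. Every $(\epsilon,\alpha)$-adaptive linear sketch with $m$ counters, $k$ writes and transfer rate $\mu$ satisfies*

$$k=\Omega_\alpha\left(1+\frac{\log H}{\log(2+\epsilon m+\log H)}\right).$$

**Intuition Behind the Proof:** In Algorithm 1, each band holds a component of an update that is readable for a while and is then drowned by later updates. We find such components in an arbitrary sketch, at a constant fraction of $L$ widely separated time scales. Components with very different lifetimes are linearly independent. If they all lie in the counters that the update writes, then it writes $\Omega(L)$ counters.

The difficulty is to confine the components to these counters. A volume argument does this when the same set of counters is written at many different times. In a wide sketch, however, no set need be written twice. We therefore work modulo a small random set $U$ of counters, chosen so that the support of a typical update, together with $U$, says little about when the update arrived.

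Restricting to a random set of cells is the idea of cell sampling [13, 17], and replacing space by space overhead is the aim of direct-sum arguments such as [18]. Our overlap computation follows the planting proof [15] of the spread lemma [1, 11]. We also use the leverage bound for uniform sampling [6], and a determinant potential as in online row sampling [7]. Everything needed is proved below.

### 5.1 Parameters

First, $k\ge1/3$. Indeed, compare the empty stream with the stream whose only count is $c_z=1$. With probability at least $1/3$ both estimates of $c_z$ satisfy (2). They then differ, which forces $g_z\ne0$.

Let $B_0\ge10^9$ be a sufficiently large constant depending on $\alpha$. Set

$$n=\Big\lfloor\frac1{20\epsilon}\Big\rfloor,\quad B=\lceil\max\{40\epsilon m,\log H,B_0\}\rceil,\quad R=B^{18},\quad G=B^{\lceil21/\alpha\rceil+2},\quad\kappa=\lceil100k\rceil.$$

Since $n\ge1/(40\epsilon)$, we may add unused counters so that $m=Bn$. Let $L$ be the largest integer with $T_0:=(GR)^L\le H/B$. We will prove

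$$L\le15\kappa. \tag{4}$$

This gives $\log H=O_\alpha(\kappa\log B)$, which together with $k\ge1/3$ proves the theorem.

We may assume $\kappa\le L$, so that $1\le\kappa\le L\le\log H\le B$. Put

$$\sigma_0=T_0^{-1-\alpha},\qquad\gamma=\sigma_0/400,\qquad M=1+8/\gamma,\qquad\Gamma=M^{\kappa+1}.$$

Then $\log(2\Gamma)=O_\alpha(B^2)$, and we choose $B_0$ so that $\log(2\Gamma)\le B^3$.

As $H\ge2$, we have $\mu H\le2/\epsilon$. There are at least $T/(2T_0)$ disjoint intervals of $T_0$ steps. In one of them, the expected number of transfers is at most $2\mu T_0\le160n/B$. We leave the stream empty outside this interval and renumber its steps $1,\dots,T_0$. From now on, keys range over $[n]\times[T_0]$.

Given vectors $a_y$ and weights $\sigma_y\ge0$ indexed by keys, define

$$\|v\|_\sigma=\min\Big\{\|x\|_2:\ v=\sum_yx_y\sigma_ya_y\Big\},\qquad\|v\|_{\sigma,U}=\min_{u\in\mathbb R^U}\|v-u\|_\sigma,$$

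where an empty minimum is $\infty$. Informally, $\|v\|_\sigma$ is small if random counts of sizes $\sigma_y$ hide the vector $v$. On the span of the vectors $\sigma_ya_y$ it is a Euclidean norm, for which these vectors form a Parseval frame. Hence every orthogonal projection $\Pi$ of that space satisfies

$$\sum_y\|\Pi\sigma_ya_y\|_\sigma^2=\operatorname{rank}\Pi. \tag{5}$$

### 5.2 Removing the Estimator and the Maintenance

Call $(z,\tau,\sigma)$ *admissible* if the following hold:

- $\sigma_y\in\{\sigma_0,1\}$ for all keys up to time $\tau\le T_0$, and $\sigma_y=0$ for later keys;
- $\sigma_z=1$;
- $\sum_y\sigma_y(\operatorname{age}(z)/\operatorname{age}(y))^\alpha\le3n$, summed over keys up to time $\tau$, with ages taken at $\tau$.

**LEMMA 1.** *The coins determine a set $U_0$ of extra coordinates and vectors $a_y\in\mathbb R^{[m]\cup U_0}$ with the following properties. We have $\mathbb E|U_0|\le160n/B$. The sets $S_y=[m]\cap\operatorname{supp}a_y$ satisfy $\mathbb E|S_y|\le k$. For every admissible triple,*

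$$\Pr\big[\|a_z\|_\sigma>1/100\big]\ge1/4.$$

PROOF. Fix an admissible triple. The counters at the end of step $\tau$ equal $\sum_yc_yb_y$, for vectors $b_y$ determined by the coins and $\tau$. We first prove the inequality for these vectors, with the norm that they define.

Let $\xi_y$ be independent with density $\psi^2$, where $\psi(x)=\sqrt2\sin(\pi x)$ on $[0,1]$ and $\psi=0$ elsewhere. We have $\|\psi(\cdot-h)-\psi\|_2\le|h|\,\|\psi'\|_2=\pi|h|$. The $L_2$ distance between square roots of densities bounds total variation distance, and its square is subadditive over products. Therefore $d_{TV}(\xi+x,\xi)\le\pi\|x\|_2$ for every vector $x$.

Consider the stream $c_y=\sigma_y\xi_y$, and the same stream with $2$ added to $c_z$. On both, (2) allows error at most $\epsilon(3n+2)<1/2$. The estimate of $c_z$ thus exceeds $3/2$ with probability at most $1/3$ on the first stream, and at least $2/3$ on the second.

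Now fix the coins. If $b_z=\sum_yx_y\sigma_yb_y$, then adding $2$ to $c_z$ affects the counters exactly as replacing $\xi$ by $\xi+2x$ does. Averaging over the coins gives $\mathbb E\min\{1,2\pi\|b_z\|_\sigma\}\ge1/3$. Consequently,

$$\Pr\big[\|b_z\|_\sigma>1/100\big]\ge1/3-2\pi/100>0.27. \tag{6}$$

It remains to remove the dependence on $\tau$. Keep $m$ *shadow* counters that undergo all writes and scalings but no transfers. For each transfer in the interval, add a coordinate to $U_0$. This coordinate is the linear form in the counts that the transfer reads from the true sketch.

By induction over the operations, the true counters are a linear function of the shadow counters and the coordinates in $U_0$. So every linear relation among the columns of the enlarged system at time $\tau$ also holds among the $b_y$. Thus (6) holds for the enlarged columns.

In the shadow counters only, replace every scaling factor $0$ by $\eta\ne0$. The columns converge as $\eta\to0$. The quantity in (6) is lower semicontinuous in the columns, because bounded sequences of coefficient vectors have convergent subsequences. There are finitely many admissible triples. By Fatou's lemma, one small $\eta$ therefore keeps all their probabilities at least $1/4$.

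The product $\Lambda_\tau$ of the shadow scalings through step $\tau$ is now an invertible diagonal matrix. Multiplying the shadow counters by $\Lambda_\tau^{-1}$ changes no linear relation. The column of $y=(i,s)$ then consists of $\Lambda_{s-1}^{-1}g_y$ and the coefficients of $c_y$ in the forms of $U_0$. Call it $a_y$. It does not depend on $\tau$, and $S_y=\operatorname{supp}g_y$. □

### 5.3 Choosing the Counters to Ignore

Let $A_\ell=(GR)^{\ell-1}$. For $0\le\ell\le L$, cut $[T_0]$ into consecutive *level-$\ell$ windows* of length $A_{\ell+1}$. For $\ell\ge1$, cut each such window into $R$ *level-$\ell$ blocks* of length $GA_\ell$. Each level-$\ell$ block is a union of level-$(\ell-1)$ windows. We identify an interval with the set of its keys.

Fix the coins, and call a key $y$ *light* if $|S_y|\le\kappa$. Set $D=B^7$ and $\nu=m/D^2$.

Each level-$\ell$ window will assign a weight $p_\ell(K)\in[0,1]$ to every nonempty set $K\subseteq[m]$. For a family $\mathcal K$ of sets, write $p_\ell(\mathcal K)=\prod_{K\in\mathcal K}p_\ell(K)$. For a light key $y$, let $\mathcal P_\ell(y)$ be a partition of $S_y$ that maximizes this product, using the weights of the window of $y$. Let $q_\ell(y)$ be the maximum.

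The weights are defined from the top down. At level $L$, singletons have weight $D^{-2}$ and all other sets have weight zero. For a level-$\ell$ block $I$, put

$$\pi_I(K)=\frac1{|I|}\sum_{\text{light }y\in I}\ \ \sum_{\mathcal K\subseteq\mathcal P_\ell(y):\ \bigcup\mathcal K=K}\kappa^{-|\mathcal K|}.$$

Every level-$(\ell-1)$ window inside $I$ receives the weights

$$p_{\ell-1}(K)=\min\{1,\ p_\ell(K)+\nu\,\pi_I(K)\}.$$

Thus sets of counters that are often written together gain weight. Since $\sum_K\pi_I(K)\le(1+1/\kappa)^\kappa-1<2$, we always have $\sum_Kp_\ell(K)\le3L\nu$. Only sets of size at most $\kappa$ have positive weight.

Call a level $\ell\in[L]$ *stable* for a light key $y$ if $q_{\ell-1}(y)<Dq_\ell(y)$. Because $D^{-2\kappa}\le q_L(y)\le\dots\le q_0(y)\le1$,

$$\text{every light key has at most }2\kappa\text{ unstable levels.} \tag{7}$$

Now fix a level $\ell\ge1$ and one of its windows. Put $\tilde p(K)=\min\{1,\kappa^2Dp_\ell(K)\}$, extended to families by products. Let $\mathcal U_\ell$ be the random family that contains each $K$ independently with probability $\tilde p(K)$.

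Call $K$ *rare* if $\tilde p(K)<1$. Two light keys of the same block, possibly equal, *conflict* if their partitions share a rare set. A light key $y$ is *present* in a family $\mathcal V$ if $\mathcal P_\ell(y)\subseteq\mathcal V$. For light keys $y,z$ in a block $I$, define

$$\omega_y=\frac1{|I|\,\tilde p(\mathcal P_\ell(y))},\qquad\operatorname{load}(z,\mathcal V)=\sum_{\substack{y\in I\text{ present in }\mathcal V\\ y\text{ conflicts with }z}}\omega_y.$$

**LEMMA 2.** *If level $\ell$ is stable for a light key $z$, then $\mathbb E\operatorname{load}(z,\mathcal U_\ell\cup\mathcal P_\ell(z))\le2/\nu$.*

PROOF. Let $\mathcal K$ be a nonempty family of rare sets in $\mathcal P_\ell(z)$, with union $K$. Let $\phi(\mathcal K)$ be the fraction of keys $y\in I$ that are light and have $\mathcal K\subseteq\mathcal P_\ell(y)$.

Merging $\mathcal K$ into the single part $K$ shows that $q_{\ell-1}(z)\ge q_\ell(z)\,p_{\ell-1}(K)/p_\ell(\mathcal K)$. Stability and rarity then give $p_{\ell-1}(K)<Dp_\ell(\mathcal K)<1$. So the cap in the definition of $p_{\ell-1}(K)$ is inactive, and

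$$\nu\kappa^{-|\mathcal K|}\phi(\mathcal K)\le\nu\pi_I(K)<Dp_\ell(\mathcal K)\le\kappa^{-2|\mathcal K|}\,\tilde p(\mathcal K).$$

A key whose partition shares exactly the rare sets $\mathcal K$ with $\mathcal P_\ell(z)$ contributes $1/(|I|\,\tilde p(\mathcal K))$ to the expected load. The total is therefore at most

$$\sum_{\mathcal K}\frac{\phi(\mathcal K)}{\tilde p(\mathcal K)}\le\frac1\nu\sum_{\mathcal K}\kappa^{-|\mathcal K|}\le\frac2\nu.\qquad\square$$

### 5.4 Finding a Component at One Time Scale

We use the following experiment.

1. Draw the coins of the sketch and an independent uniform key $z=(i,t)$.
2. Independently, for each $\ell\in[L]$, draw a *level-$\ell$ sample*. It contains each key independently with probability $B^2/(GA_\ell)\le1$, so a block has $B^2n$ sampled keys in expectation.
3. For each $\ell\in[L]$, draw $\mathcal U_\ell$ for the level-$\ell$ window containing $t$. Let $U$ be the union of $U_0$ and all sets in these families.

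The item $i$ is uniform even when everything else is given. Also,

$$\mathbb E|U|\le160n/B+L\cdot\kappa^3D\cdot3L\nu\le163n/B. \tag{8}$$

For $1\le\ell\le L+1$, let $\tau_\ell$ be the last step of the level-$(\ell-1)$ window containing $t$. For $\ell\in[L]$, define weights $\sigma^\ell$ as follows. Give weight $1$ to the $n$ keys of time $t$. Also give weight $1$ to the keys of the level-$\ell$ sample that lie in the level-$\ell$ window of $t$, but in an earlier block. All other keys up to time $\tau_\ell$ get weight $\sigma_0$, and later keys get $0$.

Say that $z$ is *visible* at level $\ell$ if $\|a_z\|_{\sigma^\ell,U}\ge1/200$.

**LEMMA 3.** *At each level $\ell\in[L]$, $z$ is visible with probability at least $0.24$.*

PROOF. We first check that $(z,\tau_\ell,\sigma^\ell)$ is usually admissible. The keys of time $t$ contribute $n$ to the sum in the definition. The keys of weight $\sigma_0$ contribute at most $nT_0\cdot\sigma_0T_0^\alpha=n$.

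With probability at least $0.99$, the position of $t$ in its block is at least $GA_\ell/100$. In that case all keys of earlier blocks have at least this age, while $\operatorname{age}(z)\le A_\ell$. The sampled keys then contribute at most $RB^2n(100/G)^\alpha\le n/B$ in expectation. By Markov's inequality, the triple is admissible with probability at least $0.98$.

The triple is independent of the coins. Lemma 1 therefore gives $\Pr[\|a_z\|_{\sigma^\ell}>1/100]\ge0.245$.

Now fix everything except $i$. In the Euclidean space defined by $\sigma^\ell$, let $\Pi$ be the orthogonal projection onto its intersection with $\mathbb R^U$. If $\|a_z\|_{\sigma^\ell}>1/100$ but $z$ is not visible, then $\|\Pi a_z\|_{\sigma^\ell}^2>1/20000$. By (5), this holds for at most $20000|U|$ of the $n$ items. By (8), the probability of this event is less than $0.005$. □

Fix a level $\ell$ and the window containing $t$. For $0\le j\le R$, write $|v|_j$ for $\|v\|_\sigma$, where $\sigma$ is the indicator of the level-$\ell$ sample in the first $j$ blocks of this window. Suppose that $z$ lies in block $j$. Say that $z$ *splits* at level $\ell$ if

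$$a_z=u+v'+v'',\qquad u\in\mathbb R^U,\quad v''\in\mathbb R^{S_z\cup U},\quad|v'|_{j-1}\le\frac1{500},\quad|v''|_R\le\frac1\Gamma. \tag{9}$$

Here $v'$ is already hidden by earlier blocks, while $v''$ is hidden overwhelmingly by the end of the window.

**LEMMA 4.** *For each $\ell\in[L]$, the probability that $z$ is light, $\ell$ is stable for $z$, and $z$ does not split at level $\ell$ is at most $0.02$.*

PROOF. Put $\delta=1/1000$, $\theta=200/\nu$ and $m'=m+|U_0|$. Note that $\mathbb Em'\le2m$.

*Step 1: a typical key is hidden by its own block.* Fix the coins and the block $I$ of $z$. For $y\in I$, let $\lambda_y=\|a_y\|_\sigma^2$, where $\sigma$ is the indicator of the set consisting of $y$ and the sampled keys of $I$. This number does not depend on whether $y$ is sampled. By (5), the sum of $\lambda_y$ over sampled $y\in I$ is at most $m'$. Taking expectations gives $\mathbb E\lambda_z\le\mathbb Em'/(B^2n)\le2/B$.

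Let $x$ be the least squared coefficient norm that represents $a_z$ by the *other* sampled keys of $I$. Optimizing the coefficient of $z$ itself gives $\lambda_z=x/(1+x)$, read as $1$ if $x=\infty$. So $|a_z|_j>\delta$ implies $\lambda_z\ge\delta^2/2$, and

$$\Pr\big[|a_z|_j>\delta\big]\le4/(B\delta^2)\le0.004. \tag{10}$$

*Step 2: a volume budget.* Fix the coins, the sample and the window. For a family $\mathcal V$, let $E$ be the space of vectors $v$ supported on $U_0\cup\bigcup\mathcal V$ with $|v|_R<\infty$. Define Euclidean norms on $E$ by

$$Q_j(v)^2=\min\big\{|v'|_j^2+\Gamma^2|v''|_R^2:\ v=v'+v'',\ \ v',v''\in E\big\}.$$

They satisfy $\Gamma|\cdot|_R=Q_0\ge Q_1\ge\dots\ge Q_R\ge|\cdot|_R/2$. Let $2^{\Delta_j(\mathcal V)}$ be the volume of the unit ball of $Q_j$ divided by that of $Q_{j-1}$. Then $\Delta_j\ge0$ and

$$\sum_{j=1}^R\Delta_j(\mathcal V)\le m'\log(2\Gamma)\le m'B^3. \tag{11}$$

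Let $y$ be a light key of block $j$ that is present in $\mathcal V$. Remove from $\mathcal V$ the rare sets of $\mathcal P_\ell(y)$, and let $W_y$ be the union of $U_0$ and the remaining sets. Call $y$ *stuck* in $\mathcal V$ if

$$\operatorname{load}(y,\mathcal V)\le\theta,\qquad|a_y|_j\le\delta,\qquad Q_{j-1}(a_y-u)\ge2\delta\ \text{ for all }u\in E\cap\mathbb R^{W_y}.$$

The partition of a stuck key contains a rare set, since otherwise we could take $u=a_y$. So every stuck key conflicts with itself.

Take a maximal set $y_1,\dots,y_d$ of stuck keys in block $j$, no two of which conflict. For $h\ne h'$, we have $a_{y_{h'}}\in E\cap\mathbb R^{W_{y_h}}$. Hence each $a_{y_h}$ is at $Q_{j-1}$-distance at least $2\delta$ from the span of the others. Their parallelepiped thus has $Q_{j-1}$-volume at least $(2\delta)^d$. Its $Q_j$-volume is at most $\delta^d$, because $Q_j(a_{y_h})\le|a_{y_h}|_j\le\delta$.

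The identity map from $(E,Q_j)$ to $(E,Q_{j-1})$ has all singular values at least $1$, and their product is $2^{\Delta_j}$. It therefore expands $d$-dimensional volume by at most $2^{\Delta_j}$, so $d\le\Delta_j$. By maximality, every stuck key of the block conflicts with some $y_h$. Summing the loads of the $y_h$ gives

$$\sum_{y\text{ in block }j,\ \text{stuck in }\mathcal V}\omega_y\le\theta\,\Delta_j(\mathcal V). \tag{12}$$

*Step 3: planting $z$.* The family $\mathcal U_\ell\cup\mathcal P_\ell(y)$ is distributed as $\mathcal U_\ell$ conditioned on $y$ being present, an event of probability $\tilde p(\mathcal P_\ell(y))$. So for $z$ uniform in block $j$,

$$\Pr\big[z\text{ is light and stuck in }\mathcal U_\ell\cup\mathcal P_\ell(z)\big]=\mathbb E\sum_{y\text{ in block }j,\ \text{stuck in }\mathcal U_\ell}\omega_y\ \le\ \theta\,\mathbb E\Delta_j(\mathcal U_\ell).$$

The law of $\mathcal U_\ell$ is the same for all $R$ blocks of the window. Average over $j$ using (11), and then over the choices that were fixed. The probability that $z$ is light and stuck is at most

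$$\theta\cdot2m\cdot B^3/R=400D^2B^3/R=400/B. \tag{13}$$

Now let $\mathcal V=\mathcal U_\ell\cup\mathcal P_\ell(z)$. By Lemma 2, the probability that $z$ is light, $\ell$ is stable and $\operatorname{load}(z,\mathcal V)>\theta$ is at most $0.01$. This event and those in (10) and (13) have total probability less than $0.02$.

Outside them, if $z$ is light and $\ell$ is stable, then $Q_{j-1}(a_z-u)<2\delta$ for some $u\in E\cap\mathbb R^{W_z}$. Sets that are not rare always belong to $\mathcal U_\ell$, so $W_z\subseteq U$. Also $E\subseteq\mathbb R^{S_z\cup U}$. The decomposition attaining $Q_{j-1}(a_z-u)$ now gives (9). □

### 5.5 Different Time Scales Need Different Counters

Call a level *good* if $z$ is light, and is both visible and split at that level.

**LEMMA 5.** *In every outcome of the experiment, at most $\kappa$ levels are good.*

PROOF. Let $\rho_\tau(v)=\|v\|_{\sigma,U}$, where $\sigma$ is the indicator of all keys up to time $\tau$. This is a seminorm, possibly taking the value $\infty$. It vanishes on $\mathbb R^U$ and is nonincreasing in $\tau$. At a good level $\ell$, the vector $v''$ of (9) satisfies

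$$\rho_t(v'')\le2,\qquad\rho_{\tau_\ell}(v'')\ge\gamma,\qquad\rho_{\tau_{\ell+1}}(v'')\le1/\Gamma. \tag{14}$$

The first bound follows from $\rho_t(a_z)\le1$ and $\rho_t(v')\le|v'|_{j-1}$. The third holds because the level-$\ell$ window ends at $\tau_{\ell+1}$. For the second, note that $\|v'\|_{\sigma^\ell}\le|v'|_{j-1}$, and that $\sigma^\ell\ge\sigma_0$ on all keys up to $\tau_\ell$. Visibility then gives

$$\rho_{\tau_\ell}(v'')\ge\sigma_0\|v''\|_{\sigma^\ell,U}\ge\sigma_0\Big(\frac1{200}-\frac1{500}\Big)\ge\gamma.$$

Suppose that $\ell_0<\dots<\ell_\kappa$ are good, and call their vectors $v_0,\dots,v_\kappa$. The quotient $\mathbb R^{S_z\cup U}/\mathbb R^U$ has dimension at most $\kappa$. So $\sum_hx_hv_h\in\mathbb R^U$ for some $x\ne0$.

Choose $h$ maximizing $|x_h|M^h$, and scale $x$ so that $x_h=1$. Then $|x_{h'}|\le M^{h-h'}$ for all $h'$. Applying the seminorm at time $\tau_{\ell_h}$ and using (14),

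$$\gamma\le\frac1\Gamma\sum_{h'<h}M^{h-h'}+2\sum_{h'>h}M^{h-h'}\le\frac{2M^\kappa}\Gamma+\frac2{M-1}\le\frac\gamma2.$$

This is a contradiction. □

PROOF OF THEOREM 3. By Markov's inequality, $z$ is light with probability at least $0.99$. By Lemmas 3 and 4 and by (7), the expected number of good levels is at least

$$(0.24-0.01-0.02)L-2\kappa.$$

By Lemma 5 it is at most $\kappa$. Hence $0.21L\le3\kappa$, which proves (4). □

When $\epsilon m\ge K_\alpha\log^2T$, the denominator in Theorem 3 is $\Theta(\log(\epsilon m))$. This completes the proof of Theorem 1.

## 6. EXTENSIONS AND SCOPE

**Count Sketches.** Pre-emphasis also applies to the Count Sketch [4], as noted in [19]. The corresponding guarantee is

$$\big|\widehat{c_i^t}-c_i^t\big|^2\le\epsilon\sum_{s\le\tau}\left(\frac{\operatorname{age}(t)}{\operatorname{age}(s)}\right)^\alpha\sum_{i'}(c_{i'}^s)^2.$$

For $\epsilon\le1/100$, Theorems 1 and 3 hold for this guarantee too. The proof that $k\ge1/3$ is unchanged. The only other use of (2) in the lower bound is in Lemma 1. There the squared error is now at most $\epsilon(3n+8)<1/4$, so the same test works.

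For the upper bound, multiply the updates and the estimate of each key by a random sign. Take the signs pairwise independent and independent of $h$, and multiply $w$ by $8$. The square of the leftmost expression in (3) is at most $e^2<8$ times that expression. Chebyshev's inequality then replaces Markov's.

**What the lower bound does not cover.** It concerns linear sketches, and says nothing about summaries that inspect their contents, such as Lossy Counting [12]. It uses real-valued counts, since with bounded integer counts one exact real counter could encode the whole stream. Its hard streams are bursty. We make no claim for streams promised to have a steady rate, or for the weaker second-moment bound that [19] derives from (1) by Cauchy–Schwarz. Finally, transfers are charged per time step, so their cost amortizes well if every step carries very many updates.

## 7. CONCLUSIONS

Pre-emphasis costs no extra writes for exponential weights, or for a query time known in advance. For power-law weights at all query times, a linear sketch must pay in space, writes or shrinking. In the range of Theorem 1, a bank of exponential Ada-Sketches with one buffer makes the fewest writes possible, up to a factor depending on $\alpha$. Cancellation and nonlinear estimation can improve only that factor.

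The factor itself remains open. For $\alpha=1$, a fixed number $k$ of writes and no transfers, our bounds put the optimal space at $T^{\Theta(1/k)}/\epsilon$ as $T$ grows. We do not know whether the exponent $1/k$ of Algorithm 1 is exact.

## 8. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis*, 28(2), 2010.

[3] Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[5] E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. In *PODS*, 2003.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

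[7] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[8] G. Cormode, F. Korn, and S. Tirthapura. Time-decaying aggregates in out-of-order streams. In *PODS*, 2008.

[9] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[10] G. Cormode, V. Shkapenyuk, D. Srivastava, and B. Xu. Forward decay: a practical time decay model for streaming systems. In *ICDE*, 2009.

[11] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.

[12] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, 2002.

[13] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *STOC*, 2015. arXiv:1407.2151.

[14] S. Matusevych, A. Smola, and A. Ahmed. Hokusai: sketching streams in real time. In *UAI*, 2012.

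[15] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[16] S. Nagawanshi, S. Panthangi, C. Wang, D. P. Woodruff, and S. Zhou. Learning-augmented moment estimation on time-decay models. arXiv:2603.02488, 2026.

[17] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

[18] M. Pătraşcu and M. Thorup. Higher lower bounds for near-neighbor and further rich problems. In *FOCS*, 2006.

[19] A. Shrivastava, A. C. König, and M. Bilenko. Time adaptive sketches (Ada-Sketches) for summarizing data streams. In *SIGMOD*, 2016.

[20] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
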